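# Two Reflections Justify Gaussian Process Inference with Linear Operator Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed regression conditions a Gaussian process (GP) on derivatives, integrals and other linear functionals of its paths. Pförtner, Steinwart, Hennig and Wenger showed that the usual posterior formulas hold for every bounded linear map from a separable Banach path space to $\mathbb R^n$. Their proof constructs the mean and covariance as vector-valued integrals, with the help of Fernique's theorem. We give a short, self-contained proof of the same theorem that needs neither vector-valued integration nor moment bounds nor duality theorems. Two reflections preserve a Gaussian law, and a compact set of large probability must meet its mirror images. This alone places the mean and the covariances in the path space. The posterior then follows from the classical pathwise update.

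## 1 Introduction

Gaussian processes are a standard model for an unknown function, largely because conditioning on point values can be done in closed form. Many applications observe the function only indirectly. A probabilistic solver for a linear partial differential equation, for instance, conditions on weighted averages of the residual.

**Inference with linear observations.** Let $f\sim\mathcal{GP}(m,k)$ have paths in a function space $\mathbb B$, and suppose that we observe $\mathcal L[f]+\epsilon$ for a linear map $\mathcal L\colon\mathbb B\to\mathbb R^n$. In practice, one computes the posterior by applying $\mathcal L$ to $m$ and to the arguments of $k$. The main theorem of Pförtner et al. (2022, Theorem 1) justifies this rule.

**Challenges for a proof.** Three things have to be shown.

- **(C1)** *The formulas make sense.* The functions to which $\mathcal L$ is applied must belong to $\mathbb B$.
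- **(C2)** *The formulas give the moments.* The map $\mathcal L$ must commute with means and covariances.
- **(C3)** *The posterior exists.* A Gaussian conditional law is needed for every observed value, even if the Gram matrix is singular.

The infinite-dimensional difficulty lies in (C1) and (C2).

**Moments from symmetry.** The reflected process $2m-f$ has the same finite-dimensional distributions as $f$. A set carrying more than half of the probability should therefore contain a path together with its mirror image. Their midpoint is $m$, which then lies in $\mathbb B$ because $\mathbb B$ is a vector space. A second reflection expresses each covariance as a multiple of the difference of two elements of $\mathbb B$.

**Contribution.** We turn this idea into a complete proof of the theorem under its original assumptions. One compactness lemma, applied twice, settles (C1) and (C2). For (C3) we use Matheron's update rule. The statements are known, and our contribution is the argument for (C1) and (C2). Section 3.3 compares it with earlier proofs.

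## 2 Background

### 2.1 Gaussian Processes and Their Paths

A random vector is *Gaussian* if every linear combination of its entries is normal, possibly with variance zero. We use two facts about such vectors: mean and covariance determine the law, and uncorrelated subvectors are independent. We write $f\sim\mathcal{GP}(m,k)$ if $(f(x))_{x\in\mathbb X}$ has Gaussian finite-dimensional distributions with $\mathbb E[f(x)]=m(x)$ and $\operatorname{Cov}[f(x_1),f(x_2)]=k(x_1,x_2)$.

A *reproducing kernel Banach space* (RKBS) is a Banach space $\mathbb B\subset\mathbb R^{\mathbb X}$ whose continuous dual $\mathbb B'$ contains all point evaluations $\delta_x$. A Borel measurable map $f\colon\Omega\to\mathbb B$ is a *Gaussian random variable* if $\ell[f]$ is normal for each $\ell\in\mathbb B'$. Since $\mathbb B'$ is a vector space, the family $(\ell[f])_{\ell\in\mathbb B'}$ is then jointly Gaussian.

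### 2.2 Conditional Processes

Let $\mathcal A$ be the $\sigma$-algebra on $\mathbb B$ generated by the point evaluations, and let $h$ be a random vector in $\mathbb R^n$ with law $\mathrm P_h$. A *regular conditional law* of $f$ given $h$ is a family $(\nu_y)_{y\in\mathbb R^n}$ of probability measures on $\mathcal A$ such that $y\mapsto\nu_y(A)$ is measurable and

$$
\mathrm P(f\in A,\ h\in D)=\int_D\nu_y(A)\,\mathrm d\mathrm P_h(y) \tag{2.1}
$$

for all $A\in\mathcal A$ and all Borel sets $D\subset\mathbb R^n$. The *conditional process* $f\mid h=y$ is the process of point evaluations under $\nu_y$. A statement about it "for every $y$" asserts that one such family has the stated property at every $y$.

## 3 Gaussian Process Inference by Reflection

We work in the setting of Pförtner et al. (2022).

**Assumption 1.** *The process $f\sim\mathcal{GP}(m,k)$ is indexed by a set $\mathbb X$ and defined on $(\Omega,\mathcal F,\mathrm P)$. Its path map $\omega\mapsto f(\cdot,\omega)$, also denoted by $f$, is a Gaussian random variable in a real separable RKBS $\mathbb B\subset\mathbb R^{\mathbb X}$.*

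### 3.1 Moments of Linear Functionals

The first result answers (C1) and (C2).

**Proposition 3.1.** *Under Assumption 1, the functions $m$, $k(x,\cdot)$ for $x\in\mathbb X$, and $x\mapsto\lambda[k(x,\cdot)]$ for $\lambda\in\mathbb B'$ belong to $\mathbb B$. For all $\ell,\lambda\in\mathbb B'$,*

$$
\mathbb E\big[\ell[f]\big]=\ell[m],
\qquad
\operatorname{Cov}\big[\ell[f],\lambda[f]\big]=\ell\big[x\mapsto\lambda[k(x,\cdot)]\big]. \tag{3.1}
$$

### 3.2 The Posterior

By Proposition 3.1, the following matrix is well-defined.

**Notation 1.** *For a bounded linear map $\mathcal L=(\mathcal L_1,\dots,\mathcal L_n)\colon\mathbb B\to\mathbb R^n$, let $\mathcal Lk\mathcal L'\in\mathbb R^{n\times n}$ have the entries*

$$
(\mathcal Lk\mathcal L')_{ij}:=\mathcal L_i\big[x\mapsto\mathcal L_j[k(x,\cdot)]\big].
$$

**Theorem 1** (Pförtner et al., 2022). *Under Assumption 1, every bounded linear map $\mathcal L\colon\mathbb B\to\mathbb R^n$ satisfies*

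$$
\mathcal L[f]\sim\mathcal N(\mathcal L[m],\mathcal Lk\mathcal L'). \tag{3.2}
$$

*Suppose that the random vector $\epsilon\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^n$ is independent of the random variable $f$. Put $G:=\mathcal Lk\mathcal L'+\Sigma$, with Moore–Penrose inverse $G^\dagger$. For every $y\in\mathbb R^n$,*

$$
f\mid\mathcal L[f]+\epsilon=y\ \sim\ \mathcal{GP}(m^{f\mid y},k^{f\mid y}), \tag{3.3}
$$

*where*

$$
m^{f\mid y}(x)=m(x)+\mathcal L[k(x,\cdot)]^\top G^\dagger\big(y-\mathcal L[m]-\mu\big), \tag{3.4}
$$

$$
k^{f\mid y}(x_1,x_2)=k(x_1,x_2)-\mathcal L[k(x_1,\cdot)]^\top G^\dagger\,\mathcal L[k(\cdot,x_2)]. \tag{3.5}
$$

Both results are proved in Appendix A. The proofs do not use the following remarks.

**Remark 3.2** (Versions of the posterior). On a separable Banach space, every family of continuous linear functionals that separates points generates the Borel $\sigma$-algebra (Vakhania et al., 1987, Chapter I). Hence our $\nu_y$ are Borel measures on $\mathbb B$, and independence of the random variable $f$ is the same as independence of the process.

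Pförtner et al. phrase (3.3) through a regular conditional probability on $\Omega$. Whenever one exists, its image under $f$ satisfies (2.1). As $\mathcal A$ is countably generated, this image equals $\nu_y$ for $\mathrm P_h$-almost all $y$. The claim for *every* $y$ has to be read on the path space. For example, if $f=h$ is the identity on $\Omega=\mathbb R\setminus\{0\}$ with the standard normal law, no probability measure on $\Omega$ makes $f=0$.

**Remark 3.3** (Other observations and spaces). Point values of a function-valued linear operator $\mathcal T$ are covered by taking $\mathcal L_i=\delta_{x_i}\circ\mathcal T$, provided these functionals are bounded. Processes with $d$ outputs are covered by the index set $\{1,\dots,d\}\times\mathbb X$. Moreover, our proof uses the norm only as a complete separable metric. It therefore applies unchanged to continuous linear observations on separable Fréchet spaces with continuous point evaluations, such as $C^\infty(\mathbb R^d)$.

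### 3.3 Related Work

Proposition 3.1 is the process form of a classical fact: a Radon Gaussian measure has its mean and the range of its covariance operator in the underlying space. See Borell (1976), Bogachev (1998, Section 3.2), and the recent account for RKBSs by Karvonen and Sørensen (2026). Table 1 lists the proof strategies known to us.

| Strategy | First step | How an element of $\mathbb B$ is obtained |
|---|---|---|
| Strong moments (LePage, 1972; Pförtner et al., 2022) | $\mathbb E\lVert f\rVert^2<\infty$, by Fernique (1970) | Bochner integration |
| Weak moments (cf. Vakhania et al., 1987) | $\ell\mapsto\ell[f]$ is bounded into $L_2$, by the closed graph theorem | Limit of truncated Bochner integrals, using Hahn–Banach |
| Duality (cf. Bogachev, 1998) | Continuity of the moments in a suitable topology on $\mathbb B'$ | Mackey–Arens or Krein–Šmulian theorem |
| This work | Three events intersect, by a union bound | Finite intersection property |

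*Table 1: Routes to (C1) and (C2).*

The existing conditioning theorems build on this fact. Tarieladze and Vakhania (2007) and Travelletti and Ginsbourger (2022) start from the covariance operator. Steinwart (2024, Theorem 3.1) treats arbitrary jointly Gaussian observations in $\mathbb R^n$, with moments defined through Fernique's theorem and Bochner integrals. Matsumoto and Sullivan (2023) obtain the moment formulas for closed operators, assuming Bochner integrability. Such arguments can be brief once the underlying theorems are quoted. Ours removes the need for those theorems and never estimates a moment.

The individual ingredients of our proof are not new. The compact set comes from Ulam's tightness argument (Billingsley, 1999, Theorem 1.3), which we reproduce. Orthogonal invariance of Gaussian laws also drives Fernique's proof. Writing a shift as the difference of two points of a large set goes back to Steinhaus. Combined with the Cameron–Martin theorem, it is the usual way to show that measurable linear subspaces of full measure contain the Cameron–Martin space (Bogachev, 1998, Section 2.4). Our reflections preserve the law exactly, so they require no change of measure. We are not aware of an earlier proof of Proposition 3.1 along these lines. The conditioning step is Matheron's rule, and we follow its derivation from an independent residual in Wilson et al. (2021, Section 2.3).

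## 4 Conclusion

Conditioning a GP on bounded linear observations requires a single infinite-dimensional input, namely a compact set that contains the path with probability at least $3/4$. Given this set, two reflections show that linear functionals can be applied to the mean and the kernel and that they return the correct moments. The rest is finite-dimensional Gaussian algebra and Fubini's theorem.

## Appendix A. Proofs for Section 3

Assumption 1 is in force throughout. We proceed in three steps.

1. In Section A.1, we show that the direction of a law-preserving reflection is an element of $\mathbb B$.
2. In Section A.2, we exhibit the mean and the covariances as such directions.
3. In Section A.3, we split $f$ into a linear function of the observation and an independent residual.

### A.1 The Reflection Lemma

**Lemma A.1.** *Let $a\colon\mathbb B'\to\mathbb R$ be a function, $s\in\{-1,1\}$, and $t$ a real random variable with $\mathrm P(|t|<1)<\frac12$. Suppose that the families*

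$$
\big(\ell[f]\big)_{\ell\in\mathbb B'}
\qquad\text{and}\qquad
\big(s\,\ell[f]+t\,a(\ell)\big)_{\ell\in\mathbb B'}
$$

*have the same finite-dimensional distributions. Then there is $b\in\mathbb B$ with $\ell[b]=a(\ell)$ for all $\ell\in\mathbb B'$.*

**Proof.** By separability, for each $j\ge1$ there is a finite union $F_j$ of closed balls of radius $1/j$ with $\mathrm P(f\notin F_j)\le2^{-j-2}$. The set $K:=\bigcap_jF_j$ is closed and totally bounded, hence compact, and $\mathrm P(f\notin K)\le\frac14$. The set

$$
C:=\{\theta\,(v-su)\ :\ u,v\in K,\ |\theta|\le1\}
$$

is a continuous image of $K\times K\times[-1,1]$, so it is compact too. We claim that the closed sets $\{b\in C:\ell[b]=a(\ell)\}$, $\ell\in\mathbb B'$, have a common point. By compactness, it suffices to check this for finitely many functionals $\ell_1,\dots,\ell_p$.

Write $\Lambda:=(\ell_1,\dots,\ell_p)$ and $\alpha:=(a(\ell_1),\dots,a(\ell_p))$. The set $\Lambda[K]\subset\mathbb R^p$ is compact, and $s\Lambda[f]+t\alpha$ has the same law as $\Lambda[f]$. Therefore

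$$
\mathrm P(f\notin K)+\mathrm P\big(s\Lambda[f]+t\alpha\notin\Lambda[K]\big)+\mathrm P(|t|<1)<\tfrac14+\tfrac14+\tfrac12=1 .
$$

Pick $\omega$ outside these three events. Then $u:=f(\cdot,\omega)\in K$, $|t(\omega)|\ge1$, and $s\Lambda[u]+t(\omega)\alpha=\Lambda[v]$ for some $v\in K$. Thus $b:=(v-su)/t(\omega)$ lies in $C$ and satisfies $\Lambda[b]=\alpha$. $\square$

### A.2 Proof of Proposition 3.1

We apply Lemma A.1 twice. In both cases, each member of the reflected family is a constant plus a continuous linear functional of $f$. The family is therefore jointly Gaussian, and it suffices to compare means and covariances.

*Reflection through the mean.* Let $a(\ell):=\mathbb E[\ell[f]]$. The variables $-\ell[f]+2a(\ell)$ have the same means and covariances as the variables $\ell[f]$. Lemma A.1 with $s=-1$ and $t=2$ gives $b\in\mathbb B$ with $\ell[b]=\mathbb E[\ell[f]]$ for all $\ell\in\mathbb B'$. Taking $\ell=\delta_x$ shows that $b=m$.

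*Reflection in a hyperplane.* Fix $\lambda\in\mathbb B'$. We claim that some $c_\lambda\in\mathbb B$ satisfies

$$
\ell[c_\lambda]=\operatorname{Cov}\big[\ell[f],\lambda[f]\big]\qquad\text{for all }\ell\in\mathbb B'. \tag{A.1}
$$

Let $\sigma$ be the standard deviation of $\lambda[f]$. If $\sigma=0$, take $c_\lambda:=0$. Otherwise, $z:=(\lambda[f]-\lambda[m])/\sigma$ is standard normal, and we now let $a(\ell):=\operatorname{Cov}[\ell[f],z]$. The variables $\ell[f]-2z\,a(\ell)$ have the same means as the variables $\ell[f]$. They also have the same covariances, because the covariance for a pair $\ell_1,\ell_2$ changes by

$$
-2a(\ell_1)a(\ell_2)-2a(\ell_1)a(\ell_2)+4a(\ell_1)a(\ell_2)=0 .
$$

The density of $z$ is at most $1/\sqrt{2\pi}$, so $\mathrm P(|2z|<1)\le1/\sqrt{2\pi}<\frac12$. Lemma A.1 with $s=1$ and $t=-2z$ gives $b\in\mathbb B$ with $\ell[b]=a(\ell)$ for all $\ell$. Then $c_\lambda:=\sigma b$ satisfies (A.1).

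It remains to identify $c_\lambda$. Using (A.1) with two point evaluations shows that $k(x,\cdot)=c_{\delta_x}\in\mathbb B$. Using it twice more gives

$$
c_\lambda(x)=\operatorname{Cov}\big[f(x),\lambda[f]\big]=\lambda[c_{\delta_x}]=\lambda[k(x,\cdot)] .
$$

Hence $x\mapsto\lambda[k(x,\cdot)]$ lies in $\mathbb B$, and (A.1) is the second identity in (3.1). $\square$

### A.3 Proof of Theorem 1

The vector $\mathcal L[f]$ is Gaussian by Assumption 1, and (3.1) gives its moments. This proves (3.2).

Let $h:=\mathcal L[f]+\epsilon$. Since $\epsilon$ is Gaussian and independent of $f$, the vector $h$ and the values of $f$ are jointly Gaussian. By (3.1),

$$
\mathbb E[h]=\mathcal L[m]+\mu,\qquad \operatorname{Cov}[h,h]=G,\qquad c(x):=\operatorname{Cov}[h,f(x)]=\mathcal L[k(x,\cdot)] .
$$

The components of $c$ lie in $\mathbb B$ by Proposition 3.1. We can thus define a linear map $W\colon\mathbb R^n\to\mathbb B$ and a residual $r$ with paths in $\mathbb B$ by

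$$
W[y](x):=c(x)^\top G^\dagger y,\qquad r:=f-W[h].
$$

*The residual is independent of $h$.* If $Gw=0$, then $w^\top h$ has variance zero, so $w^\top c(x)=0$. Hence $c(x)\in(\ker G)^\perp=\operatorname{ran}G$, and

$$
\operatorname{Cov}[h,r(x)]=c(x)-GG^\dagger c(x)=0. \tag{A.2}
$$

By joint Gaussianity, $h$ is independent of every finite set of values of $r$, and hence of the process $r$.

*The conditional law.* For every $y\in\mathbb R^n$, let $\nu_y$ be the law of $r+W[y]$ on $\mathcal A$. The map $(b,y)\mapsto b+W[y]$ is jointly measurable, because each of its point values is. Since $f=r+W[h]$, independence and Fubini's theorem show that $y\mapsto\nu_y(A)$ is measurable and that

$$
\mathrm P(f\in A,\ h\in D)=\int_D\mathrm P\big(r+W[y]\in A\big)\,\mathrm d\mathrm P_h(y).
$$

This is (2.1).

*Its moments.* For every $y$, the process $r+W[y]=f+W[y-h]$ is Gaussian with mean $m(x)+c(x)^\top G^\dagger(y-\mathbb E[h])$. By (A.2), its covariance is

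$$
\operatorname{Cov}[r(x_1),r(x_2)]=\operatorname{Cov}[r(x_1),f(x_2)]=k(x_1,x_2)-c(x_1)^\top G^\dagger c(x_2).
$$

This proves (3.3), (3.4) and (3.5). $\square$
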